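# Clipped Decentralized Gradient Descent on Convex $(L_0,L_1)$-Smooth Losses: A Hitting-Time Law, Tight under Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized gradient descent (DGD) is usually analyzed through the spectral gap of the network. We show that under $(L_0,L_1)$-smoothness its complexity is set by random-walk hitting times. For convex local losses with a common minimizer, and for every connected network with a positive semidefinite mixing matrix, we determine up to universal constants the complexity of DGD with the best step sizes of bounded overshoot. This class includes clipping and damped Polyak steps. Up to a squared logarithm, the answer is $t_{\rm rel}L_0R^2/\epsilon+t_{\rm hit}(L_1R)^2$. Here $R$ is the initial distance, $t_{\rm rel}$ is the inverse spectral gap, and $t_{\rm hit}$ is the largest mean hitting time of an agent. A purely local step size attains the bound. The lower bound allows global coordination, and it applies once $L_1R$ exceeds a logarithmic threshold. Since $t_{\rm hit}\ge N/4$ for $N$ agents, every topology suffers a nearly linear slowdown in the second term. Without a common minimizer and with bounded noise, we prove a high-probability bound for locally clipped stochastic DGD on convex losses. It contains two new terms, and we show that neither can be dropped for that method.

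## 1 Introduction

Consider $N\ge2$ agents that communicate over a network in order to solve

$$F^*:=\min_{x\in\mathbb R^d}F(x),\qquad F(x):=\frac1N\sum_{i=1}^Nf^i(x).\tag{1}$$

Agent $i$ knows only $f^i$, which is convex and $(L_0,L_1)$-smooth: its curvature may grow linearly with its gradient norm [2]. On one machine, clipping the step size handles this growth at a small additive cost [3, 4].

Jiang, Balu and Sarkar [1] asked whether the same is true for DGD. They proposed a clipped step size shared by all agents, and stated for it the centralized bound, with no dependence on $N$ or on the graph. Their step size requires network-wide maxima and the constants $L_0,L_1$. They left adaptive step sizes and better stochastic bounds open.

We determine what clipped DGD can achieve on each network. The centralized bound turns out to be false, even on the complete graph and even when all losses share a minimizer. Inserting a power of the spectral gap does not repair it.

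**Table 1.** Iteration bounds for convex losses, up to constants.

| Ref. | Smo. | Sto. | Complexity |
|---|---|---|---|
| [3], one agent | $(L_0,L_1)$ | no | $\frac{L_0R^2}{\epsilon}+L_1R\ln\frac{F_0}{\epsilon}$ |
| [1], as stated | $(L_0,L_1)$ | no | the same on every network (refuted below) |
| **Theorems 1, 2**† | $(L_0,L_1)$ | no | $\Theta(R^2\mathcal T(\epsilon))$ |
| **Theorem 3**† | $(L_0,L_1)$ | no | $\frac{t_{\rm rel}L_0R^2}{\epsilon}+t_{\rm hit}(L_1R)^2$ |
| [12] | $(L_0,0)$ | yes | $\frac{\sigma^2R^2}{N\epsilon^2}+\frac{\sqrt{L_0}(t_{\rm rel}\zeta+\sqrt{t_{\rm rel}}\sigma)R^2}{\epsilon^{3/2}}+\frac{t_{\rm rel}L_0R^2}{\epsilon}$ |
| **Theorem 4**‡ | $(L_0,L_1)$ | yes | the row above with $L_0+L_1\nu$ for $L_0$, plus $\frac{L_1^2\nu R^3}{\epsilon}+t_{\rm hit}(L_1R)^2$ |

$F_0$: initial gap; $\sigma$: noise level; $\zeta$: size of the local gradients at the solution; $\nu=\zeta+\sigma$; $\mathcal T$: see (3). †: common minimizer; Theorem 2 also needs bounded overshoot and a lower bound on $R$. ‡: bounded noise, logarithms omitted.

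**Contributions.** All results assume convex losses and a positive semidefinite mixing matrix.

1. For losses with a common minimizer, a local logarithmic step size needs $O(R^2\mathcal T(\epsilon))$ iterations, where $\mathcal T$ is an explicit maximum of hitting times of sets (Theorem 1). On every network, and for $R$ above an explicit threshold, no step-size rule of bounded overshoot does better (Theorem 2).
2. In the same setting, the shared step size of [1], local clipping and local damped Polyak steps all come within a squared logarithm of this bound (Theorem 3). The Polyak rule uses the local optimal values, but not $L_0$, $L_1$ or any network parameter.
3. With bounded noise and heterogeneity bounded only at the solution, local clipping has a linear speedup in its leading term (Theorem 4). Theorems 2 and 5 show that its two new terms cannot be dropped.

**Significance.** The spectral gap controls the mean square disagreement between agents, which suffices when losses grow quadratically. Relaxed smooth losses can grow exponentially, so a few agents can carry almost all of $F$. What matters then is how quickly the network reaches those agents. As a result, two networks of equal size and comparable spectral gap can differ in complexity by a factor of nearly $N$.

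## 2 Related Work

**$(L_0,L_1)$-smooth optimization.** The condition is due to Zhang et al. [2]. Convex rates for clipped and Polyak steps appear in [3, 4], and accelerated rates and lower bounds in [5, 6]. Rudomanov et al. [7] determine the oracle complexity of convex finite sums up to logarithms, with no network. Gorbunov et al. [4] analyze single-sample methods for $N$ losses with a common minimizer and require $N(L_1R)^2$ initial iterations. That upper bound is the closest earlier counterpart of our hitting-time term. Gaash et al. [8] treat stochastic gradients on one machine, using an independent sample for the clipping factor. Logarithmic step lengths appear in [3, 9]. Lemma 1 below is a variant of inequalities in [3, 4], and our use of the distance to a minimizer as a potential follows those papers.

**Decentralized $L_0$-smooth optimization.** The standard bounds for DGD and its stochastic version depend on the spectral gap [11, 12]. Vogels et al. [13] refine this dependence for noise averaging. Hitting times are known to govern single-token methods [14] and the steady state of noisy consensus [15]. Here they arise for a synchronous, noiseless method. We use two classical tools: the variational formula for hitting times [21] and Maz'ya's truncation method [23]. Our hard instance places on the network the narrow wedge that classically slows down projection methods.

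**Federated and decentralized $(L_0,L_1)$-smooth optimization.** Local clipping with periodic averaging is studied in [20], and the bias caused by clipping in [10, 19]. Armacki et al. [18] study clipped decentralized SGD under heavy-tailed noise. Luo et al. [16] and Bo and Wang [17] give nonconvex guarantees under global dissimilarity conditions. Luo et al. also note that the stochastic step size of [1] is not locally computable, and that $F$ need not inherit $(L_0,L_1)$-smoothness. We know of no earlier lower bound for DGD under relaxed smoothness that is tight on each network.

## 3 Preliminaries and Problem Formulation

**Graph Theory.** Agents average their neighbors' iterates with weights $\Pi=(\pi_{ij})$.

**Assumption 1.** $\Pi$ is symmetric, stochastic and positive semidefinite, and its second largest eigenvalue satisfies $\lambda_2<1$.

Positive semidefiniteness can always be arranged by using $(I+\Pi)/2$. Put $t_{\rm rel}=1/(1-\lambda_2)\ge1$.

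For a nonempty set $S$ of agents, let $\mu(S)=|S|/N$. Let $t(S)$ be the expected first time $k\ge0$ at which the random walk with transition matrix $\Pi$, started from a uniformly random agent, lies in $S$. Put $t_{\rm hit}=\max_it(\{i\})$.

For $V=(v_1,\dots,v_N)$ with scalar or vector entries, write $\bar v$ for the mean, and

$$\langle V,V'\rangle_N=\frac1N\sum_i\langle v_i,v_i'\rangle,\qquad \mathcal E(V)=\langle V,(I-\Pi)V\rangle_N=\frac1{2N}\sum_{i,j}\pi_{ij}\|v_i-v_j\|^2 .$$

Assumption 1 gives $\|(I-\Pi)V\|_N^2\le\mathcal E(V)\le\|V\|_N^2$ and the Poincaré inequality $\|V-\bar v\|_N^2\le t_{\rm rel}\,\mathcal E(V)$.

**$(L_0,L_1)$-smoothness.** Fix $L_0,L_1>0$.

**Assumption 2.** Each $f^i$ is convex and twice continuously differentiable, with $\|\nabla^2f^i\|\le L_0+L_1\|\nabla f^i\|$ everywhere. All agents start at a point $x_0$ within distance $R$ of a minimizer $x^*$ of $F$.

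For $C^2$ functions, the two-point condition in [1] implies this Hessian bound. Conversely, by [3, Lemma 2.5], the Hessian bound implies that condition with both constants divided by $\ln2$.

The fastest growth allowed by Assumption 2 is described by

$$\Psi(t)=\frac{L_0}{L_1^2}\left(e^{L_1t}-1-L_1t\right),\qquad \varphi(s)=(\Psi')^{-1}(s)=\frac1{L_1}\ln\Big(1+\frac{L_1s}{L_0}\Big).\tag{2}$$

A set $S$ of agents can contribute $\epsilon$ to the objective at distance $r(S)=\Psi^{-1}(\epsilon/\mu(S))$ from their minimizers. Our network quantity compares this distance with the time needed to reach $S$:

$$\mathcal T(\epsilon)=\max_{0<\mu(S)\le1/2}\ \frac{t(S)}{r(S)^2}.\tag{3}$$

We also write $r_0=\Psi^{-1}(\epsilon)$ and $\Gamma=\ln(e+NL_1^2\epsilon/L_0)$.

## 4 Deterministic Setting

We allow every agent its own step size. All proofs are in Appendix A.

> **Algorithm 1 (DGD).** For $k=0,1,\dots$, each agent $i$ computes $g_k^i=\nabla f^i(x_k^i)$, chooses $\alpha_k^i\ge0$, and sets
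> $$x_{k+1}^i=\sum_j\pi_{ij}x_k^j-\alpha_k^ig_k^i .$$

DGD with non-vanishing steps is in general biased when the local minimizers differ [11]. To isolate the effect of relaxed smoothness, this section assumes interpolation. Section 5 removes this assumption.

**Assumption 3.** The point $x^*$ minimizes every $f^i$.

We study four rules.

- **Logarithmic:** $\alpha_k^i=\varphi(\|g_k^i\|)/(2\|g_k^i\|)$.
- **Local clipping:** $\alpha_k^i=\min\{\frac1{2L_0},\frac1{3L_1\|g_k^i\|}\}$.
- **Shared clipping** [1]: $\alpha_k^i=\min\{\frac1{2L_0},\frac1{3L_1\max_j\|g_k^j\|},\frac1{3L_1\max_j\|\nabla f^j(\bar x_k)\|}\}$.
- **Damped Polyak:** $\alpha_k^i=(f^i(x_k^i)-\min f^i)/(2\|g_k^i\|^2)$.

When $g_k^i=0$, the first and last rules use $\alpha_k^i=1/(2L_0)$.

The lower bound covers a much larger class. For $B\ge1$, a step with $\alpha_k^i\ge0$ has *overshoot at most $B$* if

$$\alpha_k^i\|g_k^i\|\le B\,\varphi(\|g_k^i\|)+\tfrac23\operatorname{dist}(x_k^i,\arg\min f^i).\tag{4}$$

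Subject to (4), step sizes may be random, coordinated, or chosen with full knowledge of the instance.

**Lemma 1.** Let $f$ be a loss as in Assumption 2, and let $x^*$ minimize $f$. Fix $x$, and put $g=\nabla f(x)$, $\rho=\varphi(\|g\|)$ and $u=x-x^*$. For any $x'$, put $q=\|x'-x\|$.

(a) The map $\varphi(\|\nabla f(\cdot)\|)$ is $1$-Lipschitz, and $f(x')\le f(x)+\Psi(\rho+q)-\Psi(\rho)$.

(b) $f(x)-f(x^*)\ge\Psi(\rho)\ge\frac{\|g\|^2}{2(L_0+L_1\|g\|)}$ and $\langle g,u\rangle\ge\rho\|g\|\ge\frac{\|g\|^2}{L_0+L_1\|g\|}$.

(c) If $0\le s\le\frac1{2L_1}$, then $s\|g\|\le\langle g,u\rangle+2L_0s^2$.

(d) If $q\le\frac1{4L_1}$, then $f(x')-f(x^*)\le3\langle g,u\rangle+4L_0q^2$.

The next lemma shows that (4) is forced for any convergent step size that is a function of the gradient norm.

**Lemma 2.** Let Assumptions 1–3 hold.

(a) The four rules satisfy $\alpha_k^i\|g_k^i\|^2\le\frac23\langle g_k^i,x_k^i-x'\rangle$ for every minimizer $x'$ of $f^i$. In particular, they have overshoot at most $1$.

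(b) Let $\alpha_k^i=h(\|g_k^i\|)$ or $\alpha_k^i=h(\max_j\|g_k^j\|)$ for a function $h\ge0$. If $\inf_kF(\bar x_k)=F^*$ for every instance and every starting point, then the rule has overshoot at most $2$.

In the smooth theory, the Poincaré inequality converts a small value of $\mathcal E$ into a small loss. The following exponential inequality takes its place.

**Lemma 3.** Under Assumption 1, $t_{\rm rel}\le64\,r_0^2\,\mathcal T(\epsilon)$. Moreover, if $v\in[0,\infty)^N$ satisfies $\mathcal E(v)\le\frac1{256\mathcal T(\epsilon)}$ and $\|v\|_N^2\le r_0^2/8$, then $\frac1N\sum_i\Psi(v_i)\le\epsilon$.

We now state the main pair of results.

**Theorem 1 (Convex, deterministic, upper bound).** Let Assumptions 1–3 hold, and run Algorithm 1 with the logarithmic rule. For every $\epsilon>0$, the number of indices $k\ge0$ with $F(\bar x_k)-F^*>\epsilon$ is at most $2^{14}R^2\mathcal T(\epsilon)$.

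**Theorem 2 (Convex, deterministic, lower bound).** Let $\Pi$ satisfy Assumption 1. Let $\epsilon>0$, $B\ge1$ and $R\ge31\sqrt B\,\Psi^{-1}(N\epsilon)$. There is an instance on $\mathbb R^2$ satisfying Assumptions 2 and 3, with $F(x_0)-F^*\le48\Gamma\epsilon$, on which every run of Algorithm 1 with overshoot at most $B$ has

$$F(\bar x_k)-F^*\ge2\epsilon\qquad\text{for all}\quad k\le\frac{R^2\,\mathcal T(\epsilon)}{6\cdot10^6\,B}.$$

At each such $k$, the same inequality holds for at least half of the local iterates. The theorem remains true if, in each round, every agent makes any finite number of local gradient steps with overshoot at most $B$ and the agents then mix once.

The condition on $R$ holds if $L_1R\ge62\sqrt B\,\Gamma$. For any fixed $R$, it also holds once $\epsilon$ is small enough. In this range the two theorems match on every network, with no logarithmic gap. The optimal rule uses only the agent's own gradient and $L_0,L_1$. Coordination within the class (4) therefore gains at most a factor $O(B)$.

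**Corollary 1.** Under Assumption 1, $t_{\rm hit}\ge N/4$ and

$$\max\Big\{\frac{t_{\rm rel}L_0}{128\,\epsilon},\ \frac{t_{\rm hit}L_1^2}{4\Gamma^2}\Big\}\le\mathcal T(\epsilon)\le\max\Big\{\frac{t_{\rm rel}L_0}{\epsilon},\ t_{\rm hit}L_1^2\Big\}.$$

Informally, the second term arises when two agents with steep losses pull in almost opposite directions. Each stops pulling after moving about $1/L_1$ away from the others, so the pull it can sustain is proportional to the effective conductance between the two. Only a fraction of about $1/(L_1R)$ of this pull points toward $x^*$, and it has to move all $N$ agents.

**Theorem 3 (Convex, deterministic, standard rules).** Let Assumptions 1–3 hold, and run Algorithm 1 with local clipping, shared clipping or the damped Polyak rule. For every $\epsilon>0$, the number of indices $k$ with $F(\bar x_k)-F^*>\epsilon$ is at most

$$\max\Big\{\frac{72\,t_{\rm rel}L_0R^2}{\epsilon},\ 192\,t_{\rm hit}(L_1R)^2\Big\}.$$

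Under interpolation, the Polyak case gives an answer to the question of [1] about adaptive step sizes, tight up to a factor $O(\Gamma^2)$ in the range of Theorem 2.

To compare with [1, Theorem 1], take $\epsilon=L_0/L_1^2$ and $L_1R\ge62\ln(e+N)$. On the instance of Theorem 2, that statement promises $O((L_1R)^2)$ iterations. In fact its algorithm needs $\Omega(N(L_1R)^2/\ln^2N)$ iterations on every network. Dividing the constants by $\ln2$ only shortens its steps, so the difference between the smoothness definitions does not affect this conclusion. The step that fails is [1, Lemma 2], which asserts that each local loss decreases along the averaged iterates as it would under its own gradient step.

## 5 Stochastic Setting

We now drop Assumption 3 and allow noise. Each agent clips the one stochastic gradient that it draws.

> **Algorithm 2 (Locally clipped DSGD).** Given $\alpha,\tau>0$, each agent $i$ draws $g_k^i=\nabla f^i(x_k^i)+\xi_k^i$ and sets
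> $$x_{k+1}^i=\sum_j\pi_{ij}x_k^j-\alpha\min\{1,\tau/\|g_k^i\|\}\,g_k^i .$$

**Assumption 4.** (a) Given the past, $\xi_k^1,\dots,\xi_k^N$ are independent, have mean zero, and satisfy $\|\xi_k^i\|\le\sigma$. (b) $\|\nabla f^i(x^*)\|\le\zeta$ for all $i$.

The noise bound is the one used in [1]. Part (b) constrains the local gradients at a single point, whereas the stochastic results of [1] bound their dissimilarity everywhere.

**Theorem 4 (Convex, stochastic).** There is a universal constant $C$ with the following property. Let Assumptions 1, 2 and 4 hold, and let $\epsilon>0$ and $\delta\in(0,1)$. Put $\nu=\zeta+\sigma$, $L=L_0+L_1\zeta$ and $\Lambda=\ln(6K/\delta)$. Suppose that the integer $K$ satisfies

$$K\ge CR^2\max\Big\{\frac{\sigma^2\Lambda}{N\epsilon^2},\ \frac{\sqrt L\,(t_{\rm rel}\zeta+\sigma\sqrt{t_{\rm rel}\Lambda})}{\epsilon^{3/2}},\ \frac{t_{\rm rel}(L_0+L_1\nu\ln(eN))}{\epsilon},\ \frac{L_1^2\nu R}{\epsilon},\ t_{\rm hit}L_1^2\Big\}.\tag{5}$$

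Run Algorithm 2 with $\alpha=2160R^2/(\epsilon K)$ and $\tau=1/(50L_1\alpha)$. With probability at least $1-\delta$, we have $F(\bar x_k)-F^*\le\epsilon$ for at least $9K/10$ of the indices $0\le k<K$.

The bound involves neither the initial gap nor the initial gradients, which can be exponentially large in $L_1R$. Its first three terms have the form of the smooth bound in [12].

The last term is necessary for this method up to a factor $O(\Gamma^2)$, in the range of Theorem 2. Indeed, that theorem's instance satisfies Assumption 4, and these parameters give overshoot at most $1$ on it. The next result shows that the fourth term cannot be dropped either, however $\alpha$ and $\tau$ are tuned.

**Theorem 5 (Convex, heterogeneous, lower bound).** Let $N=3$, $\pi_{ij}=1/3$, $\sigma=0$ and $\zeta>0$. Put $\Gamma'=\ln(e+L_1^2\zeta R/L_0)$. Suppose that $L_1R\ge32\Gamma'$ and $0<\epsilon<\min\{\zeta R/16,\,L_0R^2/8\}$. For all $\alpha,\tau>0$, there is an instance satisfying Assumptions 2 and 4 on which Algorithm 2 has

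$$F(\bar x_k)-F^*>\epsilon\qquad\text{for all}\quad k\le\frac{L_1^2\zeta R^3}{3072\,\Gamma'^2\,\epsilon}.$$

## 6 Impact of Topology

Table 2 lists the two network quantities. The star has edge weights $1/(2N)$, and its entries follow from Lemma 4 and a direct eigenvalue computation. The other entries are standard facts about the lazy simple random walk [21, 22].

**Table 2.** Orders of magnitude for $N$ agents.

| | Complete | Hypercube | 3D torus | 2D torus | Star | Ring |
|---|---|---|---|---|---|---|
| $t_{\rm rel}$ | $1$ | $\ln N$ | $N^{2/3}$ | $N$ | $N$ | $N^2$ |
| $t_{\rm hit}$ | $N$ | $N$ | $N$ | $N\ln N$ | $N^2$ | $N^2$ |

Take $\epsilon=L_0/L_1^2$ in the setting of Theorems 1 and 2. The two-dimensional torus is then as fast as the complete graph up to logarithms, although its spectral gap is about $N$ times smaller. The star has a spectral gap of the same order as this torus, yet it is slower by a factor $\Omega(N/\ln^3N)$.

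**Limitations.** We treat convex losses on fixed networks and report no experiments. The characterization up to constants requires a common minimizer, and we do not claim that every term of (5) is tight on every network. Our upper bounds count inaccurate iterates and do not single out the last one. Theorem 2 does not cover unbounded overshoot, momentum, or methods that track or average gradients before clipping them. The numerical constants are not optimized.

## 7 Conclusion and Impact Statement

For convex relaxed smooth losses with a common minimizer, and in the range of Theorem 2, DGD with bounded overshoot has optimal complexity $\Theta(R^2\mathcal T(\epsilon))$ on every network satisfying Assumption 1. A local step size attains it, and the hitting-time term persists with noise and heterogeneity. When this term dominates, a network should be designed for small hitting times. Removing the remaining factor of nearly $N$ requires leaving this class of methods. A matching theory for nonconvex losses remains open.

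## A Technical Appendices and Supplementary Material

We abbreviate $\mathcal T=\mathcal T(\epsilon)$. Three auxiliary results, Lemmas 4–6, are proved in Section A.3.

The power series of $\Psi$ starts with $L_0t^2/2$ and has nonnegative coefficients. Hence:

- $\Psi(\theta t)\le\theta^2\Psi(t)$ for $\theta\in[0,1]$;
- $t\Psi'(t)\ge2\Psi(t)$, and $\Psi'(t)/t$ is increasing;
- $\Psi(\sqrt t)$ is convex.

We also use the identity $\Psi''=L_0+L_1\Psi'$.

### A.1 Additional analysis in Section 4

#### A.1.1 Proof of Lemma 1

(a) Along a unit-speed segment, $s=\|\nabla f\|$ is locally Lipschitz, with $|s'|\le L_0+L_1s$ almost everywhere. Since $\varphi'(s)=1/(L_0+L_1s)$, the first claim follows. Thus $\|\nabla f\|\le\Psi'(\rho+t)$ at distance $t$ from $x$, and integration gives the second claim.

(b) Follow the flow of $-\nabla f/\|\nabla f\|$ from $x$. By (a), the gradient norm at time $t<\rho$ is at least $\Psi'(\rho-t)>0$. So the flow exists on $[0,\rho)$ and lowers $f$ by at least

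$$\Psi(\rho)=\int_0^{\|g\|}\frac{s\,ds}{L_0+L_1s}\ge\frac{\|g\|^2}{2(L_0+L_1\|g\|)}.$$

For $g\ne0$, let $p=x^*+\rho g/\|g\|$. Convexity, together with (a) applied at $x^*$, gives

$$f(x)+\langle g,p-x\rangle\le f(p)\le f(x^*)+\Psi(\rho)\le f(x).$$

Hence $\langle g,u\rangle\ge\rho\|g\|$. Finally, $\varphi(s)\ge s/(L_0+L_1s)$.

(c) We may assume $s\|g\|>\langle g,u\rangle$. Then (b) gives $\|g\|\le s(L_0+L_1\|g\|)$, so $\|g\|\le2L_0s$.

(d) On $[\rho,\rho+q]$ we have $\Psi''\le2(L_0+L_1\|g\|)$. Therefore $\Psi(\rho+q)-\Psi(\rho)\le\frac54q\|g\|+L_0q^2$. Combine this with (a), (c) and $f(x)-f(x^*)\le\langle g,u\rangle$. ∎

#### A.1.2 Proof of Lemma 2

(a) We have $\min\{t/2,1/3\}\le\frac23\ln(1+t)$ for $t\ge0$. This holds at $t=2/3$, and extends to all $t$ by concavity and monotonicity. So the first three rules have step length at most $\frac23\varphi(\|g_k^i\|)$, and Lemma 1(b) applies. For the Polyak rule, use convexity. Choosing the nearest minimizer as $x'$ gives (4).

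(b) Suppose that $a:=sh(s)/2>\varphi(s)$ for some $s>0$, and put $\theta=\varphi(s)/a$. Give every agent the loss $f(t)=\Psi(\theta|t|)/\theta$. It satisfies Assumption 2, and $f'(\pm a)=\pm s$. Started at $a$, all agents alternate between $a$ and $-a$, which contradicts convergence.

Thus $sh(s)\le2\varphi(s)$ for all $s$. For $G\ge\|g_k^i\|>0$, concavity of $\varphi$ gives $h(G)\|g_k^i\|\le2\varphi(G)\|g_k^i\|/G\le2\varphi(\|g_k^i\|)$. This covers both forms of the rule. ∎

#### A.1.3 Proof of Lemma 3

*Step 1: functions vanishing on half of the agents.* Let $w\ge0$ vanish on at least half of the agents, and suppose $64\mathcal T\mathcal E(w)\le1$. We claim that $\frac1N\sum_i\Psi(w_i)\le\epsilon$.

For $j\in\mathbb Z$, put $S_j=\{i:w_i\ge2^j\}$ and $w^{(j)}=\min\{(w-2^{j-1})_+,2^{j-1}\}$. Since $\sum_j|w^{(j)}_a-w^{(j)}_b|=|w_a-w_b|$, we have $\sum_j\mathcal E(w^{(j)})\le\mathcal E(w)$.

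If $S_j$ is nonempty, then $\mu(S_j)\le1/2$. The function $2^{j-1}-w^{(j)}$ vanishes on $S_j$ and has mean at least $2^{j-2}$. By Lemma 4(a) and (3),

$$4^{j-2}\le t(S_j)\,\mathcal E(w^{(j)})\le\mathcal T\,r(S_j)^2\,\mathcal E(w^{(j)}).$$

So the numbers $\theta_j=2^{j+1}/r(S_j)$ satisfy $\sum_j\theta_j^2\le1$, where the sum runs over nonempty $S_j$. Therefore

$$\frac1N\sum_i\Psi(w_i)\le\sum_j\mu(S_j)\Psi(2^{j+1})\le\sum_j\theta_j^2\,\mu(S_j)\Psi(r(S_j))\le\epsilon .$$

*Step 2: the bound on $t_{\rm rel}$.* Jensen's inequality for $\Psi(\sqrt t)$ turns Step 1 into $\|w\|_N\le r_0$. By scaling, $\|w\|_N^2\le64r_0^2\mathcal T\mathcal E(w)$ for every $w\ge0$ that vanishes on at least half of the agents.

Let $v$ be any real vector and $M$ a median of it. Apply this inequality to $(v-M)_+$ and $(M-v)_+$, whose energies sum to at most $\mathcal E(v)$. We obtain

$$\|v-\bar v\|_N^2\le\|v-M\|_N^2\le64r_0^2\mathcal T\mathcal E(v).$$

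Taking $v$ to be an eigenvector for $\lambda_2$ proves the first claim.

*Step 3: general functions.* Let $v$ be as in the lemma, with median $M$. Then $M^2/2\le\|v\|_N^2$, so $2M\le r_0$. By convexity, $\Psi(v_i)\le\frac12\Psi(2M)+\frac12\Psi(2(v_i-M)_+)$. Step 1 applies to $2(v-M)_+$, and averaging finishes the proof. ∎

#### A.1.4 Proof of Theorem 1

We suppress $k$ where possible. Write

$$u_i=x^i-x^*,\qquad \ell_i=\alpha^i\|g^i\|,\qquad m_i=\frac{\langle g^i,u_i\rangle}{\|g^i\|},\qquad q_i=\|x^i-\bar x\|,$$

with $m_i=0$ if $g^i=0$. Put $A=\frac1N\sum_i\ell_im_i$ and $D=\mathcal E(U)+A$.

All four rules have $\ell_i\le\frac23m_i$ by Lemma 2(a). Lemma 5 therefore gives $\|U_{k+1}\|_N^2\le\|U_k\|_N^2-\frac13D_k$, and so

$$\sum_{k\ge0}D_k\le3R^2.\tag{6}$$

For the logarithmic rule, put $\rho_i=\varphi(\|g^i\|)$ and $d_i=\sqrt{\rho_im_i}$. Then $A=\frac12\|d\|_N^2$, and $d_i\ge\rho_i$ by Lemma 1(b). Since $\Psi'(t)/t$ increases, $\langle g^i,u_i\rangle=\Psi'(\rho_i)m_i\le d_i\Psi'(d_i)$. Lemma 1(a) and convexity now give

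$$f^i(\bar x)-f^i(x^*)\le d_i\Psi'(d_i)+\Psi(d_i+q_i)\le\Psi(2d_i+q_i).$$

Let $v=2d+q$. We have $\mathcal E(q)\le\mathcal E(U)$, $\mathcal E(d)\le\|d\|_N^2$ and $\|q\|_N^2\le t_{\rm rel}\mathcal E(U)$. The triangle and Cauchy–Schwarz inequalities, followed by Lemma 3, yield

$$\mathcal E(v)\le9D,\qquad\|v\|_N^2\le9\,t_{\rm rel}D\le576\,r_0^2\,\mathcal TD .$$

If $D_k\le1/(4608\mathcal T)$, Lemma 3 gives $F(\bar x_k)-F^*\le\epsilon$. By (6), at most $13824R^2\mathcal T$ indices violate this condition. ∎

#### A.1.5 Proof of Theorem 2

*Step 1: two weakly connected groups.* Let $S$ attain the maximum in (3). Put $T=t(S)$, and let $H_i$ be the mean hitting time of $S$ from $i$. Lemma 3 and $r(S)\ge r_0$ give $t_{\rm rel}\le64T$. By Lemma 4(a) and the Poincaré inequality,

$$\|H\|_N^2\le T^2+t_{\rm rel}T\le65T^2 .$$

The Paley–Zygmund inequality then shows that $S'=\{i:H_i\ge T/2\}$ has $\mu(S')\ge1/260\ge\mu(S)/130$.

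Choose $S_+\subseteq S$ and $S_-\subseteq S'$, both of measure $\mu_0=\min\{\mu(S),\mu(S')\}$, and put $r=\Psi^{-1}(\epsilon/\mu_0)$. Then

$$r\le\Psi^{-1}(N\epsilon),\qquad T/r^2\ge\mathcal T/130 .$$

The vector $\eta=1-2\min\{1,2H/T\}$ equals $\pm1$ on $S_\pm$. It satisfies $\|\eta\|_N\le1$ and $\mathcal E(\eta)\le16\,\mathcal E(H)/T^2=16/T$.

*Step 2: the losses.* Write $x=(y,z)$. Let $\sin\beta=6r/R$ and $n_\pm=(\pm\cos\beta,\sin\beta)$, where $\cos\beta>0$. The assumption on $R$ gives $\cos^2\beta\ge3/4$. Take $\psi$ from Lemma 6 with $s=\Psi'(r)$, and set

$$f^i(x)=\psi(\langle n_\pm,x\rangle)\ \text{ for }i\in S_\pm,\qquad f^i=0\ \text{ otherwise},\qquad x_0=(0,R).$$

The origin minimizes every loss, and $F^*=0$. If $z\ge R/2$, then one of $\langle n_\pm,x\rangle$ is at least $3r$. Hence

$$F(x)\ge\mu_0\,r\Psi'(r)\ge2\epsilon\qquad\text{whenever }z\ge R/2.\tag{7}$$

Direct calculation gives $r\Psi'(r)\le(2+L_1r)\Psi(r)$, and $L_1r\le2\Gamma$ by (10) below. Thus $F(x_0)\le12\mu_0r\Psi'(r)\le48\Gamma\epsilon$.

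*Step 3: an energy bound.* Let $\ell_k^i\ge0$ be the step lengths, which vanish outside $S_+\cup S_-$. With entrywise products,

$$y_{k+1}=\Pi y_k-\cos\beta\;\eta\,\ell_k,\qquad z_{k+1}=\Pi z_k-\sin\beta\;\ell_k .$$

In particular, $z_k^i\le R$ for all $i$ and $k$. Fix $K$, and let $P=\sum_{k<K}\frac1N\sum_i\ell_k^i$. Then $\bar z_K=R-P\sin\beta$.

Suppose $\ell_k^i>0$, and let $a=\cos\beta\,\eta_iy_k^i+\sin\beta\,z_k^i$. Then $a>0$, and agent $i$ is within distance $a$ of its minimizers. Also $\varphi(\|g_k^i\|)\le r$, so (4) gives $\ell_k^i\le Br+\frac23a$. Since $\cos\beta\,\eta_iy_k^i\ge a-6r$,

$$-2\cos\beta\,\eta_iy_k^i+\tfrac52\ell_k^i\le12r+\tfrac52Br\le15Br .$$

Apply Lemma 5 to $y$ and sum over $k$, using $y_0=0$:

$$\|y_K\|_N^2+\tfrac13\sum_{k<K}\mathcal E(y_k)\le15BrP.\tag{8}$$

*Step 4: the total movement.* Take the inner product of the recursion for $y$ with $\eta$ and sum over $k$. By Cauchy–Schwarz and (8),

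$$P\cos\beta=-\langle\eta,y_K\rangle_N-\sum_{k<K}\langle\eta,(I-\Pi)y_k\rangle_N\le\sqrt{1+3K\mathcal E(\eta)}\,\sqrt{15BrP}.\tag{9}$$

Hence $P\le20Br(1+48K/T)$, and

$$R-\bar z_K\le\frac{120Br^2}{R}\Big(1+\frac{48K}{T}\Big).$$

The first summand is at most $R/8$, because $R^2\ge960Br^2$. The second is at most $R/8$ if $K\le TR^2/(46080Br^2)$, which holds in the stated range.

Thus $\bar z_K\ge3R/4$. Since $R-z_K^i\ge0$, Markov's inequality shows that at least half of the agents have $z_K^i\ge R/2$. Now apply (7).

*Step 5: local steps.* All local steps of an agent in $S_\pm$ point along $-n_\pm$. By (4), a nonzero step ends at a point with $\langle n_\pm,x\rangle\ge-Br$. So the total length $\ell_k^i$ in a round is either zero or at most $a+Br$, where $a>0$ is measured at the start of the round. In the latter case, $-2\cos\beta\,\eta_iy_k^i+\ell_k^i\le15Br$.

Put $y_k'=y_k-\cos\beta\,\eta\ell_k$, so that $y_{k+1}=\Pi y_k'$. Since $\|\Pi y_k'\|_N^2\le\|y_k'\|_N^2-\mathcal E(y_k')$, both (8) and (9) hold with $y_k'$ in place of $y_k$ inside the sums. The rest is unchanged. ∎

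#### A.1.6 Proof of Corollary 1

We use Lemma 4(c), which includes $t_{\rm hit}\ge N/4$. If $r(S)\ge1/L_1$, then $t(S)/r(S)^2\le t_{\rm hit}L_1^2$. Otherwise $\epsilon/\mu(S)=\Psi(r(S))\le L_0r(S)^2$, and so $t(S)/r(S)^2\le t_{\rm rel}L_0/\epsilon$.

The first lower bound follows from Lemma 3 and $r_0^2\le2\epsilon/L_0$. For the second, let $b\ge0$ and $x=2\ln(e+b)$. Then $e^x-1-x\ge(e+b-1)^2\ge b$. Hence

$$\Psi^{-1}(N\epsilon)\le2\Gamma/L_1,\tag{10}$$

and it suffices to take singletons in (3). ∎

#### A.1.7 Proof of Theorem 3

Use the notation of Section A.1.4, and suppose $D<1/(64t_{\rm hit}L_1^2)$. By Lemma 4, every agent has $q_i<1/(8L_1)$ and $\ell_im_i\le ND<1/(16L_1^2)$.

Let $G=\max_i\|g^i\|$. Each of the three rules satisfies

$$\alpha^i\ge\frac1{4(L_0+L_1G)}.$$

This is immediate for local clipping, and it follows from Lemma 1(b) for the Polyak rule. For shared clipping, Lemma 1(a) gives $L_0+L_1\|\nabla f^j(\bar x)\|\le e^{1/8}(L_0+L_1G)$, and $3e^{1/8}<4$.

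By Lemma 1(b), an agent attaining $G$ has $\ell_im_i\ge G^2/(4(L_0+L_1G)^2)$. This forces $L_1G<L_0$, so $\alpha^i\ge1/(8L_0)$ for all $i$. Lemma 1(d) now gives

$$F(\bar x)-F^*\le24L_0A+4L_0t_{\rm rel}\,\mathcal E(U)\le24L_0t_{\rm rel}D .$$

Thus every index with gap above $\epsilon$ has $D_k\ge\min\{1/(64t_{\rm hit}L_1^2),\ \epsilon/(24L_0t_{\rm rel})\}$. Inequality (6) bounds the number of such indices. ∎

### A.2 Additional analysis in Section 5

#### A.2.1 Proof of Theorem 4

Put $\chi=t_{\rm rel}(3+\ln N)$ and $Q=2t_{\rm rel}^2\zeta^2+4t_{\rm rel}\sigma^2\Lambda$. For $C$ large enough, (5) and the choice of $\alpha$ imply

$$\alpha L\le\tfrac1{50},\quad \alpha\nu L_1\chi\le\tfrac1{200},\quad \alpha\nu L_1^2R\le\tfrac1{1800},\quad \frac{K\alpha^2\sigma^2\Lambda}{N}\le\frac{R^2}{32},\quad 16K\alpha^3LQ\le R^2.\tag{11}$$

The functions $\tilde f^i=f^i-\langle\nabla f^i(x^*),\cdot\rangle$ average to $F$ and are all minimized at $x^*$. They are $(L,L_1)$-smooth, so Lemma 1 applies to them with $L$ in place of $L_0$.

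*Step 1: splitting the step.* Write $g^i=e_i+a_i$, where $e_i=\nabla\tilde f^i(x^i)$ and $a_i=\nabla f^i(x^*)+\xi^i$. Then $\|a_i\|\le\nu\le\tau/4$. With $\theta_i=\min\{1,\tau/\|g^i\|\}$, the step equals

$$\alpha a_i+p_i-b_i,\qquad p_i=\alpha\theta_ie_i,\qquad b_i=\alpha(1-\theta_i)a_i .$$

Let $u_i=x^i-x^*$, $\ell_i=\|p_i\|$, $m_i=\langle e_i,u_i\rangle/\|e_i\|$ (zero if $e_i=0$), and $A=\frac1N\sum_i\ell_im_i$.

Lemma 1(b) gives $m_i\ge\frac12\min\{\|e_i\|/L,\,1/L_1\}$. Also $\ell_i\le\alpha\min\{\|e_i\|,5\tau/4\}$. Hence $\ell_i\le m_i/20$.

Call an agent *clipped* if $\theta_i<1$. A clipped agent has $\ell_i\ge\frac34\alpha\tau=\frac3{200L_1}$, and therefore

$$\|b_i\|\le\alpha\nu\le\ell_i/3,\qquad \ell_im_i\ge20\ell_i^2\ge\frac1{225L_1^2}.\tag{12}$$

All other agents have $b_i=0$. Consequently $5\|p-b\|_N^2\le A/2$, and the fraction $\kappa$ of clipped agents is at most $225L_1^2A$.

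*Step 2: removing the disagreement caused by $a$.* Let $J=\frac1N\mathbf 1\mathbf 1^\top$, and let $a^{(j)}$ collect the vectors $a_i$ at time $j$. Define

$$W_k=-\alpha\sum_{j<k}(\Pi^{k-1-j}-J)\,a^{(j)},\qquad Z_k=U_k-W_k .$$

Then $W_k$ has mean zero over the agents, and $Z_{k+1}=\Pi Z_k-(p-b+\alpha\bar\xi_k)$.

Each row of $\Pi^j-J$ has $\ell_1$-norm at most $\min\{2,\sqrt N\lambda_2^j\}$. Splitting the sum at $j=\lceil\frac12t_{\rm rel}\ln N\rceil$ shows that these bounds add up to at most $\chi$. So every entry of $W_k$ satisfies

$$\|w_i\|\le\alpha\nu\chi\le\frac1{200L_1}.\tag{13}$$

*Step 3: one iteration.* Suppose $\|\bar z\|\le2R$. Lemma 1(c) with $s=4\|w_i\|$ gives $\ell_i\|w_i\|\le\frac14\ell_im_i+8\alpha L\|w_i\|^2$. Hence

$$-2\langle Z,p\rangle_N\le-\tfrac32A+16\alpha L\|W\|_N^2 .$$

By Cauchy–Schwarz, the Poincaré inequality, $\kappa\le225L_1^2A$ and (11),

$$2\langle Z,b\rangle_N\le2\alpha\nu\Big(2R\kappa+\sqrt{\kappa\,t_{\rm rel}\mathcal E(Z)}\Big)\le\tfrac12A+\tfrac16\big(A+\mathcal E(Z)\big).$$

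Also $\frac52\|p-b+\alpha\bar\xi\|_N^2\le\frac12A+5\alpha^2\|\bar\xi\|^2$. Insert these three bounds into Lemma 5. With $D=A+\mathcal E(Z)$,

$$\|Z_{k+1}\|_N^2\le\|Z_k\|_N^2-\tfrac16D_k+16\alpha L\|W_k\|_N^2-2\alpha\langle\bar z_k,\bar\xi_k\rangle+5\alpha^2\|\bar\xi_k\|^2.\tag{14}$$

*Step 4: concentration.* We use the following result [24, Theorem 3.5]. Let a martingale in a Hilbert space start at zero and have increments of norm at most $c_j$. Then its norm never exceeds $(2\Lambda\sum_jc_j^2)^{1/2}$, except with probability at most $2e^{-\Lambda}$.

Let $\hat z_k=\bar z_k$ if $\|\bar z_k\|\le2R$, and $\hat z_k=0$ otherwise. We apply the result to three kinds of sums:

- each $\bar\xi_k$, whose $N$ increments are bounded by $\sigma/N$;
- the noise part of each $W_k$, whose increments are bounded in $\|\cdot\|_N$ by $\alpha\sigma\lambda_2^{k-1-j}$;
- the sum of the terms $\langle\hat z_k,\xi_k^i\rangle/N$, ordered by $(k,i)$ and each bounded by $2R\sigma/N$.

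The deterministic part of $W_k$ has norm at most $\alpha t_{\rm rel}\zeta$. There are $2K+1$ applications in total. So with probability at least $1-\delta$, for all $k<K$,

$$\|\bar\xi_k\|^2\le\frac{2\sigma^2\Lambda}{N},\qquad\|W_k\|_N^2\le\alpha^2Q,\qquad\Big|\sum_{j\le k}\langle\hat z_j,\bar\xi_j\rangle\Big|\le2R\sigma\sqrt{\frac{2K\Lambda}{N}} .$$

We work on this event. As long as $\|\bar z_j\|\le2R$, (11) shows that each of the last three terms of (14) sums to at most $R^2$. Since $\|\bar z_j\|\le\|Z_j\|_N$, induction gives

$$\|Z_k\|_N^2+\tfrac16\sum_{j<k}D_j\le4R^2\qquad\text{for all }k\le K .$$

*Step 5: the loss.* At least $9K/10$ of the indices satisfy $D_k\le240R^2/K$. Fix one of them. The last term of (5) ensures $t_{\rm hit}D_k<1/(900L_1^2)$.

Then $\ell_im_i\le ND_k\le4t_{\rm hit}D_k<1/(225L_1^2)$, so no agent is clipped by (12). Thus $\frac1N\sum_i\langle e_i,u_i\rangle=A/\alpha$. Lemma 4(b) and (13) give

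$$\|x^i-\bar x\|\le\|z_i-\bar z\|+\|w_i\|\le\frac1{4L_1}.$$

Averaging Lemma 1(d) over the functions $\tilde f^i$ yields

$$F(\bar x_k)-F^*\le\frac{3D_k}{\alpha}+8Lt_{\rm rel}D_k+8L\alpha^2Q .$$

The first term is at most $\epsilon/3$ by the choice of $\alpha$. The second is at most $\epsilon/3$ by (5), and the third by (11). ∎

#### A.2.2 Proof of Theorem 5

Put $r=\Gamma'/L_1\le R/32$ and $G=\zeta R/(16r)$. Since $G\le L_1\zeta R$, we have $\varphi(G)\le r$. Take $\psi$ from Lemma 6 with $s=G$. Then $\psi(3r)\ge rG>\epsilon$. Let $\ell=\alpha\min\{\tau,G\}$.

**Case 1: $\ell\ge6r$.** Give every agent the loss $\psi(t)+\psi(-t)$ and start at $3r$. The iterates alternate between $3r$ and $3r-\ell\le-3r$. The gap always exceeds $\epsilon$.

**Case 2: $\ell<6r$ and $\tau\le G/2$.** Let $\zeta'=\min\{\zeta,\tau\}$, $\sin\beta=8r/R\le1/4$ and $n_\pm=(\pm\cos\beta,\sin\beta)$. For $x=(y,z)$, set

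$$f^{1,2}(x)=\psi(\langle n_\pm,x\rangle)+\zeta'z/2,\qquad f^3(x)=-\zeta'z,\qquad x_0=(0,R).$$

The linear terms only increase the gradient norms of $f^1$ and $f^2$. So Assumptions 2 and 4 hold with $x^*=0$.

We show by induction that $\bar x_k$ lies on the ray $\{(0,z):z\ge R\}$ and that each agent is within $6r$ of this ray. If this holds at time $k$, then $\langle n_\pm,x_k^i\rangle\ge2r$. The first two gradients are therefore $Gn_\pm+(0,\zeta'/2)$, and they are clipped by a common factor $\theta\le\tau/G\le1/2$. The third is not clipped.

The $y$-components of the three clipped gradients cancel. Their $z$-components sum to

$$2\theta G\sin\beta+\theta\zeta'-\zeta'\le2\tau\sin\beta-\zeta'/2\le0,$$

because $2\tau\sin\beta\le\min\{\tau/2,\,G\sin\beta\}=\zeta'/2$. So $\bar x_{k+1}$ is on the ray. Moreover, $\|x_{k+1}^i-\bar x_k\|\le\alpha\tau<6r$, which completes the induction. On the ray, $F-F^*\ge\frac23\psi(8r)\ge4rG>\epsilon$.

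**Case 3: $\ell<6r$ and $\tau>G/2$.** Then $\alpha<12r/G=192r^2/(\zeta R)$. Give every agent the $L_0$-smooth loss $4\epsilon t^2/R^2$ and start at $R$. Steps taken from $[0,R]$ have length at most $8\alpha\epsilon/R$. So the iterate exceeds $R/2$, and the gap exceeds $\epsilon$, for all $k<R^2/(16\alpha\epsilon)$. This includes the stated range. ∎

### A.3 Auxiliary Theoretical Analysis

The first lemma is standard [21]. We include its short proof.

**Lemma 4.** Let Assumption 1 hold. Let $S$ be a nonempty proper set of agents, and let $H_i$ be the mean hitting time of $S$ from $i$.

(a) $\mathcal E(H)=\bar H=t(S)$. Every real vector $v$ that vanishes on $S$ satisfies $\bar v^2\le t(S)\mathcal E(v)$.

(b) $\|v_i-\bar v\|^2\le t_{\rm hit}\,\mathcal E(V)$ for every $V$ and every $i$.

(c) $t_{\rm hit}\ge N/4$ and $t(S)\le\min\{t_{\rm hit},\,t_{\rm rel}/\mu(S)\}$.

*Proof.* We have $H=0$ on $S$ and $(I-\Pi)H=1$ off $S$. So $\langle v,(I-\Pi)H\rangle_N=\bar v$ whenever $v$ vanishes on $S$. Taking $v=H$, and then using Cauchy–Schwarz, proves (a).

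For (b), apply (a) with $S=\{i\}$ to each coordinate of $V-v_i$.

For (c), the indicator of all agents but one has mean at least $1/2$ and energy at most $1/N$. So (a) gives $t_{\rm hit}\ge N/4$. Hitting times decrease as the target set grows, so $t(S)\le t_{\rm hit}$. Finally, $\mu(S)t(S)^2\le\|H-\bar H\|_N^2\le t_{\rm rel}\,t(S)$. ∎

**Lemma 5.** Under Assumption 1, for all $U$ and $V$,

$$\|\Pi U-V\|_N^2\le\|U\|_N^2-\tfrac13\mathcal E(U)-2\langle U,V\rangle_N+\tfrac52\|V\|_N^2 .$$

*Proof.* The left side equals $\|U\|_N^2-2\mathcal E(U)-2\langle U,V\rangle_N+\|(I-\Pi)U+V\|_N^2$. By Young's inequality, the last term is at most $\frac53\mathcal E(U)+\frac52\|V\|_N^2$. ∎

**Lemma 6.** If $s>0$ and $r\ge\varphi(s)$, there is a convex $C^2$ function $\psi:\mathbb R\to\mathbb R$ such that $\psi=0$ on $(-\infty,0]$, $\psi'=s$ on $[2r,\infty)$, and $\psi''\le L_0+L_1\psi'$ everywhere.

*Proof.* Choose a smooth, nondecreasing, $1$-Lipschitz function $\omega$ that equals $0$ on $(-\infty,0]$ and $\varphi(s)$ on $[2r,\infty)$. Let $\psi(0)=0$ and $\psi'=\Psi'\circ\omega$. Then $\psi''=\omega'\,(L_0+L_1\psi')$. ∎
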